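# Exact Optimality of Principal Components for Top-m Gaussian Approximation When the Spectrum Is Crowded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector can be compressed by expanding it in an orthonormal basis and keeping its $m$ largest coefficients. Mallat and Zeitouni conjectured in 2000 that, for Gaussian data, the principal-component basis minimizes the expected squared error of this rule. The conjecture has been known for $m=1$, and up to approximation factors for general $m$. We prove the exact inequality for real Gaussian vectors in $\mathbb R^n$ whenever the spectrum is crowded near the selection threshold. Order $\log^5 n$ comparable eigenvalues around the $m$-th one suffice, and all other eigenvalues may be arbitrary, including zero. Consequently, for every covariance of condition number $\kappa$, the conjecture holds for all but $O((1+\log\kappa)\log^5n)$ values of $m$. The proof rests on a stochastic lower bound for correlated Gaussian magnitudes in terms of the matrix logarithm. The uncrowded case is not settled here.

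## 1 Introduction

Keeping the entries of largest magnitude is the basic step in magnitude pruning, top-$m$ autoencoding and nonlinear approximation. If the retained coordinates must be fixed in advance, principal component analysis gives the best basis. If they may depend on the sample, another basis might do better, because correlated coefficients can make the energy more concentrated. Mallat and Zeitouni [1] conjectured that this never happens for Gaussian data.

*Core idea.* Leaving the eigenbasis has two effects. It evens out the coefficient variances, which raises the error by an amount $\Gamma\ge0$. It also makes the coefficients dependent, which can lower the error. We show that either the first effect is so large that no dependence can offset it, or dependence recovers at most $\Gamma/2$.

*Why is an exact result harder than an approximate one?* The quantity $\Gamma$ can be arbitrarily small, even for a basis far from the eigenbasis, since a rotation may mix only directions that are almost never kept. No additive error is therefore affordable. Each error term must be bounded by a small multiple of $\Gamma$, at every scale of the spectrum.

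**Main contributions.**

1. We prove the conjectured inequality, with constant one and the same budget on both sides, under a single condition on the spectrum (Theorem 8). The condition number does not enter.
2. We deduce the conjecture for all but a few budgets $m$, and for polynomially decaying spectra down to polylogarithmic $m$ (Section 5).
3. We show that the magnitudes of any $N(\mu,\Sigma)$ vector stochastically dominate those of independent centered Gaussians with variances $\exp((\log\Sigma)_{jj})$ (Lemma 1).

**Notations.** Let $g$ be standard normal with density $\varphi$. Put
$$q_t(\lambda)=\Pr(\sqrt\lambda|g|>t),\qquad p_t(\lambda)=1-q_t(\lambda).$$
At level $t$, a coordinate is *large* if its magnitude exceeds $t$, and *small* otherwise. We write $N(t)$ for the number of large coordinates. The counts $N_A$, $N_{-j}$ and $N_{<i}$ are restricted to the indices in $A$, the indices other than $j$, and the indices below $i$. A subscript on $\Pr$ or $\mathbb E$ names the vector being counted. The letters $c,C$ denote positive absolute constants.

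## 2 Problem Formulation

Fix $1\le m<n$. Let $Y\sim N(0,\Sigma)$ be the coefficient vector of the data in some orthonormal basis. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$. Put $s_j=\sigma_j^2=\Sigma_{jj}$, numbered so that $s_1\ge\dots\ge s_n$.

We compare $Y$ with two centered Gaussian vectors that have independent coordinates. The vector $X$ has variances $s_j$. The vector $Z$ has variances $\lambda_j$, so it is the coefficient vector in the principal-component basis.

**Definition (top-$m$ error).** Let $\mathcal E(Y)$ be the expected sum of the $n-m$ smallest squared coordinates of $Y$. Equivalently,
$$\mathcal E(Y)=\int_0^\infty 2t\,\mathbb E_Y(N(t)-m)_+\,dt. \tag{1}$$

The conjecture states that $\mathcal E(Y)\ge\mathcal E(Z)$. It is trivial if $\operatorname{rank}\Sigma\le m$, so assume $\operatorname{rank}\Sigma>m$.

**Definition (threshold and crowding).** Let $\tau>0$ solve $\sum_jq_\tau(\lambda_j)=m$. The *crowding* is
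$$v=\sum_j p_\tau(\lambda_j)\,q_\tau(\lambda_j).$$
It depends only on $m$ and the spectrum.

**Example.** Put $w=\sum_{j>m}q_\tau(\lambda_j)=\sum_{j\le m}p_\tau(\lambda_j)$. This is the expected number of coefficients beyond the first $m$ that exceed the threshold. By monotonicity, $v\ge q_\tau(\lambda_m)w+p_\tau(\lambda_m)w=w$, and clearly $v\le2w$. Now take $r\le\min(m,n-m)$. Considering the cases $\tau^2\le\lambda_{m+r}$ and $\tau^2>\lambda_{m+r}$ gives
$$v\ \ge\ 0.3\,r\sqrt{\lambda_{m+r}/\lambda_{m-r+1}}. \tag{2}$$

We use four standard facts. In the first, $x=t/\sqrt\lambda$.

- **(F1)** We have $\lambda\,\partial_\lambda q=x\varphi(x)$ and $-t\,\partial_tq=2x\varphi(x)\ge\max(pq,\,x^2q)$. Also $p\le x$, $q\le e^{-x^2/2}$ and $pq\asymp x\varphi(x)/(1+x^2)$.
- **(F2)** For independent coordinates, raising one value $p$ to $p'$ multiplies the probability of any large/small pattern by at most $p'/p$. If this is done by lowering a variance from $\lambda$ to $\lambda'$, then $p'/p\le\sqrt{\lambda/\lambda'}$.
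- **(F3)** $|a+\sigma g|$ is stochastically increasing in $|a|$ (Anderson [5]).
- **(F4)** The expectation of a convex function of a sum of independent Bernoulli variables is Schur-concave in their success probabilities (Hoeffding [6], Gleser [7]).

## 3 Theoretical Analysis

This section states the lemmas and derives the theorem from them. The lemmas are proved in Appendix A.

### 3.1 Comparison Bounds

**Lemma 1.** *Let $\Sigma\succ0$, $Y\sim N(0,\Sigma)$ and $d_j=\exp((\log\Sigma)_{jj})$. Let $X^d$ have independent $N(0,d_j)$ coordinates. If $\psi$ is a bounded function of the magnitudes, nondecreasing in each, then for every $\mu$,*
$$\mathbb E\,\psi(\mu+Y)\ge\mathbb E\,\psi(X^d).$$

**Lemma 2.** *Let $Y$ have correlations $\rho_{ab}$. Let $E$ be an event that depends only on the magnitudes and is preserved when they decrease. Then*
$$\Pr\nolimits_Y(E)\ge\Big(1-8\sum_{a<b}\rho_{ab}^2\Big)\Pr\nolimits_X(E).$$

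### 3.2 What Does Leaving the Eigenbasis Cost?

In Lemmas 3–7 we assume $\Sigma\succ0$ and $v\ge C_0\log^5n$. Set
$$L=100\log n,\qquad \varepsilon=C_1\sqrt{L/v},\qquad \tau_\pm=(1\pm\varepsilon)\tau,\qquad u_*=\tfrac32\tau_- .$$
The constant $C_1$ is fixed in Lemma 4, and $C_0$ is chosen last. Since $v\le n/4$, a large $C_0$ makes $n$ and $v/L^5$ as large as we need, and $\varepsilon L^2$ as small as we need.

Let $h_t(\lambda)=\mathbb E(\lambda g^2-t^2)_+$, which is convex in $\lambda$. For a finitely supported probability measure $\nu$ on $(0,\infty)$ with mean $s$, define
$$J(t)=\frac{\int h_t\,d\nu-h_t(s)}{t^2},\qquad D=\int\min(z^2,|z|)\,d\nu,\qquad d=\exp\int\log\lambda\,d\nu,$$
where $z=\lambda/s-1$.

**Lemma 3.** *Suppose $\nu$ is supported in $[\eta,\infty)$, with $\eta>0$.*

*(a) $J(t)/t$ is nonincreasing, and $J(t)\ge cD\,p_t(s)q_t(s)$.*

*(b) If $t\in[\tau_-,\tau_+]$ and $F\in\{q_t,\ p_tq_t\}$, then $|\int F\,d\nu-F(s)|\le CL\,J(\tau)+e^{-L/4}$.*

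*(c) $\nu([0,s/2])\le4D$, $\ \log(s/d)\le CD\,(1+\log(s/\eta))$, and $\int(s/\lambda)\,d\nu-1\le Ds/\eta$.*

*(d) If $s\ge\tau^2$, then $\nu([0,\tau^2/2])\le CJ(\tau_+)$, and for every $t>0$,*
$$q_t(s)-q_t(d)\le C\big(t/\tau+\log_+(\tau^2/\eta)\big)J(\tau_+).$$

**Lemma 4.** *Consider $n$ independent centered Gaussians with $|\mathbb EN(\tau)-m|\le\sqrt v$ and $v/2\le\operatorname{Var}N(\tau)\le2v$. Let $N'$ be $N$ or any $N_{-j}$.*

*(a) $\operatorname{Var}N(t)\asymp v$ on $[\tau_-,\tau_+]$. Also $\mathbb EN(\tau_-)\ge m+c\varepsilon v$ and $\mathbb EN(\tau_+)\le m-c\varepsilon v$.*

*(b) $\Pr(N'(\tau_-)<m)\le e^{-300L}$. For $t\ge\tau_+$, $\Pr(N(t)\ge m)\le e^{-300L}(\tau_+/t)^4$.*

*(c) For $t\le\tau_-$, $\Pr(N'(t)<m)\le e^{-200L}\Pr(N'(3t/2)<m)$.*

For $j\in A\subseteq[n]$, let $\nu_j^A$ be the spectral measure of the principal submatrix $\Sigma_A$ at coordinate $j$. Thus $\int F\,d\nu_j^A=F(\Sigma_A)_{jj}$, and $\nu_j^A$ has mean $s_j$. Write $J_j^A$, $D_j^A$, $d_j^A$ for its associated quantities. Put
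$$\Gamma=\mathcal E(X)-\mathcal E(Z),\qquad Q(t)=\Pr\nolimits_X(N(t)<m).$$

**Lemma 5.** *If $\sum_jJ_j^{[n]}(\tau)>L$, then $\mathcal E(Y)>\mathcal E(Z)$. Otherwise $X$ satisfies the hypotheses of Lemma 4, and for every $A$,*
$$\Gamma\ge c\,u^2Q(u)J_j^A(u)\quad\text{for all }j\in A,\ u\le u_*, \tag{3}$$
$$\Gamma\ge c\,\tau^2\sum_{j\in A}J_j^A(\tau_+). \tag{4}$$

### 3.3 How Much Can Dependence Recover?

Assume the second case of Lemma 5. Put $\bar t=\min(t,\tau_-)$. At level $t$, the *core* is
$$A(t)=\{j:\sigma_j>\bar t/(10\sqrt L)\},$$
and the other indices are *rare*. Define
$$\Delta_0(t)=\mathbb E_X(N_{A(t)}-m)_+-\mathbb E_Y(N_{A(t)}-m)_+ .$$
For rare $i$, define
$$\Delta_i(t)=\Pr\nolimits_Y(i\text{ large},\,N_{<i}<m)-\Pr\nolimits_X(i\text{ large},\,N_{<i}<m),$$
and put $\Delta_i(t)=0$ for core $i$. Add the rare coordinates one at a time. Since $X$ and $Y$ have the same marginals,
$$\Delta(t):=\mathbb E_X(N-m)_+-\mathbb E_Y(N-m)_+=\Delta_0(t)+\sum_{i=1}^n\Delta_i(t). \tag{5}$$
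Finally, let $t_0=\sup\{t\in[0,\tau_-]:\ mt^2Q(t)\le\Gamma/4\}$.

**Lemma 6.** $\displaystyle\int_{t_0}^\infty2t\,\Delta_0(t)\,dt\le(C\varepsilon L^2+1/n)\,\Gamma$.

**Lemma 7.** *For every $i\ge1$,* $\displaystyle\int_{t_0}^\infty2t\,\Delta_i(t)\,dt\le\Gamma/n^2$.

**Theorem 8.** *There is an absolute constant $C_0$ with the following property. If $v\ge C_0\log^5n$, then every orthonormal basis satisfies*
$$\mathcal E(Y)\ge\mathcal E(Z).$$
*For a nonsingular covariance, equality holds only if the basis diagonalizes it.*

*Proof.* First let $\Sigma\succ0$. In the first case of Lemma 5 there is nothing to prove, so assume the second. Equality of the marginals gives
$$\Delta(t)=\mathbb E_X(m-N)_+-\mathbb E_Y(m-N)_+\le mQ(t).$$
Hence $\int_0^{t_0}2t\,\Delta(t)\,dt\le\Gamma/4$. By (1), (5) and Lemmas 6 and 7,
$$\mathcal E(X)-\mathcal E(Y)\le\big(\tfrac14+C\varepsilon L^2+\tfrac2n\big)\Gamma\le\Gamma/2 .$$
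Thus $\mathcal E(Y)\ge\mathcal E(Z)+\Gamma/2$. If $\Sigma$ is not diagonal, some $\nu_j^{[n]}$ is not a point mass, and then $\Gamma>0$ by (4).

For singular $\Sigma$, double $C_0$, apply the result to $\Sigma+\delta I$, and let $\delta\downarrow0$. Both $v$ and $\mathcal E$ are continuous in this limit. ∎

## 4 Related Work

Mallat and Zeitouni [1] proved the case $m=1$. They observed that $\mathcal E(X)\ge\mathcal E(Z)$ follows from majorization and the Marshall–Proschan inequality. They also recorded van Handel's example in which $\mathcal E(Y)<\mathcal E(X)$. Our use of $X$ as an intermediate vector comes from their note.

Litvak and Tikhomirov [2] proved $\mathcal E(Z)\le C\,\mathcal E(Y)$ for an absolute constant $C$. Gao, Ji and Liu [3] combined a threshold relaxation with a correlation-gap bound to compare the retained energies within a factor $1+O(m^{-1/2})$. The first case of our Lemma 5 uses a relaxation of that kind. Both results apply to every spectrum, but neither gives the exact inequality. Theorem 8 removes the approximation factor under a crowding condition. Kunisky [4] studies the related problem of extremal Gaussian minima.

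The elementary move in Lemma 1 shrinks one conditional mean. It is a Gaussian instance of continuous Steiner symmetrization [8]. We have not seen these moves combined so as to preserve the diagonal of $\log\Sigma$. We also use Lindeberg's replacement method and the Margulis–Russo derivative formula.

## 5 Consequences

Let $r=\lceil8C_0\log^5n\rceil$. By (2), Theorem 8 applies whenever
$$r\le m\le n-r\qquad\text{and}\qquad\lambda_{m-r+1}\le4\lambda_{m+r}. \tag{6}$$

**Arbitrary spectra.** Let $\kappa=\lambda_1/\lambda_n<\infty$. Each consecutive eigenvalue ratio occurs in fewer than $2r$ of the ratios $\lambda_{m-r+1}/\lambda_{m+r}$. The logarithms of the latter ratios therefore sum to at most $2r\log\kappa$. Hence the conjecture holds for all but $2r(1+\log_4\kappa)$ values of $m$. For polynomial $\kappa$ this leaves polylogarithmically many budgets. The exceptional fraction tends to zero whenever $\log\kappa=o(n/\log^5n)$.

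**Polynomial decay.** Suppose $aj^{-\alpha}\le\lambda_j\le bj^{-\alpha}$ with $\alpha\ge0$. Applying (2) with window $\lfloor\min(m,n-m)/2\rfloor$ shows that the conjecture holds once $\min(m,n-m)\ge C(\alpha,b/a)\log^5n$.

**Spiked covariances.** Suppose $k$ eigenvalues of any size lie above a flat noise floor. Then (6) holds for $k+r\le m\le n-r$.

## 6 Conclusion

Principal components are exactly optimal for top-$m$ approximation of a real Gaussian vector whenever the crowding is at least $C_0\log^5n$. Any counterexample to the Mallat–Zeitouni conjecture must therefore have fewer than $C_0\log^5n$ principal coefficients, on average, crossing the threshold from beyond the first $m$.

**Going ahead**, that uncrowded regime remains open. We have not optimized $C_0$, and the theorem says nothing in small dimensions. A natural next step is to replace $\log^5n$ by a constant.

## A Proofs

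### A.1 Proof of Lemma 1

For $S\succ0$, let $V(S)$ be the infimum over $\mu$ of the expectation of $\psi$ under $N(\mu,S)$. By Pinsker's inequality, $V$ is locally Lipschitz.

Write $K=S^{-1}$ and $E_i=e_ie_i^{\top}$. Multiply the conditional mean of coordinate $i$, given the others, by $1-h$, where $0\le h\le1$. By (F3), this move does not increase $V$. It changes the covariance by $hT_i+O(h^2)$, where
$$T_i=-\big(E_iS+SE_i-2E_i/K_{ii}\big).$$

Let $M_{ij}$ be the derivative of $(\log S)_{jj}$ in direction $T_i$. With $G=(S+uI)^{-1}$, the derivative of $\log S$ is $\int_0^\infty GT_iG\,du$. Since $(SG)_{ij}=-uG_{ij}$ for $j\ne i$,
$$M_{ij}=2\int_0^\infty(u+1/K_{ii})\,G_{ij}^2\,du\ge0\qquad(j\ne i).$$
Also $\sum_jM_{ij}=\operatorname{tr}(KT_i)=0$. So $M$ is a Markov generator.

Suppose $S$ is not diagonal. Let $I$ be the set of rows of $S$ that have a nonzero off-diagonal entry. The rows and columns of $M$ outside $I$ vanish. Hence there is a probability vector $\pi$ supported on $I$ with $\pi^\top M=0$. Apply the moves $i\in I$ in turn, with steps $h\pi_i$. Then:

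- $V$ does not increase;
- the diagonal of $\log S$ changes by $O(h^2)$;
- the trace decreases by $2h\sum_i\pi_i(S_{ii}-1/K_{ii})+O(h^2)$, and this sum is positive.

Resetting the diagonal of $\log S$ to its old value changes $V$ and the trace by $O(h^2)$.

Now fix $\delta>0$, and minimize $V(S)+\delta\operatorname{tr}S$ over all $S\succ0$ whose logarithm has the same diagonal as $\log\Sigma$. The determinant is constant on this set, so the sublevel sets of the trace are compact and a minimizer exists. By the preceding paragraph, the minimizer is diagonal, so it equals $\operatorname{diag}(d)$. Letting $\delta\downarrow0$ gives $V(\Sigma)\ge V(\operatorname{diag}d)$. By (F3), the right side equals $\mathbb E\psi(X^d)$. ∎

### A.2 Proof of Lemma 2

Rescale the coordinates so that $\Sigma=I+B$, where $B$ has zero diagonal. The claim is trivial unless $\|B\|_F\le1/2$. Put $K=\Sigma^{-1}$.

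Average the density of $Y$ over coordinate sign changes and apply Jensen's inequality. This gives
$$\Pr\nolimits_Y(E)\ge\Big(\det K\Big/\prod_jK_{jj}\Big)^{1/2}\Pr\nolimits_{X'}(E),$$
where $X'$ has independent coordinates of variances $1/K_{jj}\le1$. Monotonicity of $E$ gives $\Pr_{X'}(E)\ge\Pr_X(E)$.

Hadamard's inequality gives $\det K\ge1$. The identity $K=I-B+B^2K$ gives $K_{jj}\le1+2(B^2)_{jj}$. The prefactor is therefore at least $e^{-\|B\|_F^2}$, which suffices. ∎

### A.3 Proof of Lemma 3

Define
$$k(u)=\int(u-\lambda)_+d\nu-(u-s)_+=\int(\lambda-u)_+d\nu-(s-u)_+\in[0,u].$$
Taylor's formula gives $\int F\,d\nu-F(s)=\int_0^\infty k(u)F''(u)\,du$. With $x_u=t/\sqrt u$, differentiation gives $h_t''(u)=t^2x_u\varphi(x_u)/u^2$. Hence
$$J(t)=\int_0^\infty k(u)\,\frac{x_u\varphi(x_u)}{u^2}\,du. \tag{7}$$

(a) Monotonicity of $J(t)/t$ follows from (7). Put $x=t/\sqrt s$ and $b=1/(2+2x^2)$. On the interval $|u/s-1|\le b$, the weight in (7) is at least $cx\varphi(x)/s^2$. The integral of $k$ over this interval is $s^2\int f_b(z)\,d\nu$, where $f_b(z)=z^2/2$ for $|z|\le b$ and $f_b(z)=b|z|-b^2/2$ otherwise. Since $f_b(z)\ge\frac b2\min(z^2,|z|)$, the claim follows from (F1).

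(b) For both choices of $F$, we have $|F''(u)|\le C(1+x_u^2)x_u\varphi(x_u)/u^2$. For $u\ge\tau^2/L$, this is at most $CL$ times the weight in (7) at level $\tau$, because $\varepsilon L\le1$. For $u<\tau^2/L$, use $k(u)\le u$. That range contributes at most
$$C\int_{(1-\varepsilon)\sqrt L}^\infty(1+x^2)\varphi(x)\,dx\le e^{-L/4}.$$

(c) The first bound is immediate. For the second, write $\log(s/d)=\int[z-\log(1+z)]\,d\nu$ and split at $z=-1/2$. For the third, write $\int(s/\lambda)\,d\nu-1=\int z^2/(1+z)\,d\nu$ and split at $z=0$.

(d) On $[3\tau^2/4,\tau^2]$ we have $k(u)\ge\nu([0,\tau^2/2])\,\tau^2/4$. With (7), this gives the first claim.

For the second, let $d_1=\exp\int\log\max(\lambda,\tau^2/2)\,d\nu$. By (F1),
$$q_t(d_1)-q_t(d)\le\log(d_1/d)\le\nu([0,\tau^2/2])\log_+(\tau^2/\eta).$$
Let $F(\lambda)=\lambda^{-1/2}$ for $\lambda\ge\tau^2/2$, continued to the left by its tangent line. Jensen's inequality gives $d_1^{-1/2}\le\int F\,d\nu$. Therefore
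$$q_t(s)-q_t(d_1)\le t\,(d_1^{-1/2}-s^{-1/2})_+\le t\int_{\tau^2/2}^\infty k(u)u^{-5/2}du\le C(t/\tau)J(\tau_+).\qquad∎$$

### A.4 Proof of Lemma 4

(a) Consider a coordinate of variance at least $\tau^2/L$. Since $\varepsilon L\le1$, its product $pq$ changes by a bounded factor on $[\tau_-,\tau_+]$. The other coordinates contribute at most $1$ in total. This proves the variance claim. The claims on the mean follow from $-t\,\partial_t\mathbb EN\ge\operatorname{Var}N$, which holds by (F1).

(b), (c) Bernstein's inequality bounds the probabilities at $\tau_-$ and $\tau_+$ by $e^{-c\varepsilon^2v}=e^{-cC_1^2L}$, with $c$ independent of $C_1$. Fix $C_1$ so that this is at most $e^{-300L}$.

Put $\mu'=\mathbb EN'(t)$. Differentiating coordinate by coordinate and using (F1),
$$t\,\partial_t\Pr(N'<m)\ge\sum_jp_jq_j\Pr(N'_{-j}=m-1)=\operatorname{Cov}\big(N',\mathbf 1_{N'\ge m}\big).$$
This covariance is at least $(\mu'-m)\Pr(N'<m)$. It is also at least $(m-\mu')\Pr(N'\ge m)$.

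Let $\beta=c\varepsilon v-1$, so that $\beta\ge L^2$. By (a), $t^{-\beta}\Pr(N'(t)<m)$ is nondecreasing on $(0,\tau_-]$. Likewise, $t^\beta\Pr(N(t)\ge m)$ is nonincreasing on $[\tau_+,\infty)$. This proves (b).

If $3t/2\ge\tau_+$, then (c) follows from (b). Otherwise $1.4t\le\tau_-$, and (c) follows from $1.4^\beta\ge e^{200L}$. ∎

### A.5 Proof of Lemma 5

*The first case.* Put $R=\sum_j\mathbb E\min(\lambda_jg^2,\tau^2)-m\tau^2$. By (1),
$$\mathcal E(Y)\ge\int_0^\tau2t\,(\mathbb E_YN-m)\,dt=R+\tau^2\sum_jJ_j^{[n]}(\tau).$$
On the other hand,
$$\mathcal E(Z)-R=\int_0^\tau2t\,\mathbb E_Z(m-N)_+dt+\int_\tau^\infty2t\,\mathbb E_Z(N-m)_+dt.$$
Apply Lemma 4 to $Z$. On $[\tau_-,\tau_+]$, the expectations are at most $\sqrt{\operatorname{Var}N}\le C\sqrt v$. The other levels contribute at most $Cne^{-300L}\tau^2$. Thus $\mathcal E(Z)-R\le C\sqrt L\,\tau^2\le L\tau^2$, which proves the first case.

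*The second case.* Assume $\sum_jJ_j^{[n]}(\tau)\le L$. By Lemma 3(b), the mean and the variance of $N(\tau)$ differ between $X$ and $Z$ by at most $CL^2\le\sqrt v$. So Lemma 4 applies to $X$.

Fix $A$. The eigenvalues of $\Sigma_A$, together with $(s_j)_{j\notin A}$, form the diagonal of a matrix orthogonally similar to $\Sigma$. This list is therefore the image of $(\lambda_j)$ under a doubly stochastic matrix. Convexity of $h_\tau$ gives $\sum_{j\in A}J_j^A(\tau)\le L$.

Starting from $X$, replace the coordinates $j\in A$ one at a time. The new coordinate $j$ is an independent centered Gaussian whose variance is drawn from $\nu_j^A$. Let $\theta$ be the $m$-th largest magnitude among the other coordinates. The top-$m$ error of a vector $y$ equals that of $y_{-j}$ plus $\min(y_j^2,\theta^2)$. So replacing coordinate $j$ lowers $\mathcal E$ by exactly
$$\mathbb E\big[\theta^2J_j^A(\theta)\big]\ge0. \tag{8}$$

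After all replacements, the probabilities of being large in block $A$ are a doubly stochastic image of $q_t$ evaluated at the eigenvalues of $\Sigma_A$. By (F4) and (1), the resulting error is at least that of independent Gaussians whose variances are the list above. The same argument, applied to the whole of the similar matrix, shows that this last error is at least $\mathcal E(Z)$. Hence $\Gamma$ is at least the sum of the terms (8), for any order of replacement.

For (3), replace $j$ first. Then $\Pr(\theta\le u)=\Pr_X(N_{-j}(u)<m)\ge Q(u)$. By Lemma 4(c), $\Pr(2u/3<\theta\le u)\ge Q(u)/2$ for $u\le u_*$. Lemma 3(a) now gives (3).

For (4), use Lemma 3(b). At every stage of the replacement, the mean and variance of $N_{-j}(\tau_\pm)$ are within $CL^2$ of those of $N(\tau_\pm)$ under $X$. By Lemma 4(a) and Chebyshev's inequality, $\theta\in[\tau_-,\tau_+]$ with probability at least $1/2$. Sum (8) over $j$ and use Lemma 3(a). ∎

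### A.6 Proof of Lemma 6

We first record two bounds that are used again in A.7. Define
$$\Omega_j=\sup_{u\le u_*}u^2Q(u)\,p_u(s_j)\,q_u(s_j).$$
By (3) and Lemma 3(a),
$$D_j^A\le C\Gamma/\Omega_j\qquad\text{for every }A\ni j. \tag{9}$$
Take $u=\tau_+$ in the first case below, and $u=\max(3\bar t/2,\sigma_j)$ in the second. For $a\in\{1,10\}$, this gives
$$\Omega_j\ge\begin{cases}c\,\tau^3/\sigma_j,&\sigma_j>\tau,\\[2pt] e^{-1.2a^2L}\max(\bar t,\sigma_j)^2\,Q(3\bar t/2),&\bar t/(a\sqrt L)<\sigma_j\le\tau.\end{cases} \tag{10}$$

**Levels $t\le\tau_-$.** Write $A(t)=\{1,\dots,r\}$. If $r\le m$, then $\Delta_0=0$. Otherwise, let $E_j$ be the event that $j$ is small and at least $r-m$ of the indices $j+1,\dots,r$ are small. Then $(m-N_{A(t)})_+=\sum_j\mathbf 1_{E_j}$. Equality of the marginals and Lemma 2, applied to coordinates $j,\dots,r$, give
$$\Delta_0(t)\le8\sum_{a<b\le r}\rho_{ab}^2\sum_{j\le a}\Pr\nolimits_X(E_j).$$

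Under $X$, all rare coordinates are small with probability at least $1/2$. Hence, for $j\le b$,
$$\Pr\nolimits_X(E_j)\le2\min\big\{Q(t),\ (t/\sigma_b)\,e^{-300L}\big\}.$$
The second bound uses $p_t(s_j)\le t/\sigma_b$ and Lemma 4(b) for $N_{-j}$.

Under $\nu_b^{\{a,b\}}$, we have $\int z^2d\nu=\rho_{ab}^2s_a/s_b$ and $|z|\le s_a/s_b$. So $\rho_{ab}^2\le D_b^{\{a,b\}}\le C\Gamma/\Omega_b$.

We now integrate the contribution of one pair $(a,b)$ against $2t\,dt$. If $\sigma_b>\tau$, then (10) bounds it by $Cne^{-300L}\Gamma$. If $\sigma_b\le\tau$, then (10) and Lemma 4(c) bound it by
$$Cne^{-80L}\,\Gamma\int_0^{10\sqrt L\sigma_b}\frac{t\,dt}{\max(t,\sigma_b)^2}\le CnLe^{-80L}\,\Gamma .$$
The sum over all pairs is at most $\Gamma/n$.

**Levels $t>\tau_-$.** Here $A=A(t)$ does not depend on $t$. Put $J^A=\sum_{j\in A}J_j^A(\tau_+)$ and $\eta=\tau^2e^{-300L}$.

Suppose first that $\Sigma_A\succeq\eta I$. We claim that, for $j\in A$,
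$$q_t(s_j)-q_t(d_j^A)\le CL^2\,(t/\tau)\,J_j^A(\tau_+). \tag{11}$$
For $\sigma_j\ge\tau$, this is Lemma 3(d). Otherwise put $y=\tau_+/\sigma_j\in[1,11\sqrt L]$. By (F1) and $\varepsilon L\le1$, the left side is at most $Cy\varphi(y)\log(s_j/d_j^A)$. Lemma 3(c) bounds the logarithm by $CLD_j^A$. Lemma 3(a) bounds $y\varphi(y)D_j^A$ by $CLJ_j^A(\tau_+)$. This proves (11).

Apply Lemma 1, and lower the variances from $s_j$ to $d_j^A$ one at a time. We obtain
$$\Delta_0(t)\le CL^2\,(t/\tau)\,J^A\,\Pr\nolimits_X(N(t)\ge m).$$
By Lemma 4(b) and (4),
$$\int_{\tau_-}^\infty2t\,\Delta_0(t)\,dt\le C\varepsilon L^2\tau^2J^A\le C\varepsilon L^2\,\Gamma. \tag{12}$$

Now suppose that $\Sigma_A$ has an eigenvalue below $\eta$. Then $\sum_j\nu_j^A([0,\eta])\ge1$, and Lemma 3(a), (c), (d) give $J^A\ge ce^{-60L}$. This lower bound absorbs the following two errors.

For $t\ge\tau_+$, use $\Delta_0\le n\Pr_X(N\ge m)$. These levels contribute at most $Cne^{-300L}\tau^2\le\varepsilon\tau^2J^A$.

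For $t\in[\tau_-,\tau_+]$, add independent $N(0,\eta)$ noise to each coordinate of $X_A$ and $Y_A$. Each large/small indicator changes with probability at most $C\sqrt\eta/\sigma_j\le e^{-140L}$. The quantity $J^A$ changes by at most $2n\eta/\tau^2$, because $h_t$ is 1-Lipschitz. Lemma 1 and (11) apply to $\Sigma_A+\eta I$, and they give $\Delta_0(t)\le CL^2J^A$.

So (12) holds in this case as well. ∎

### A.7 Proof of Lemma 7

Fix a level $t>t_0$ at which $i$ is rare. Put $x=t/\sigma_i$, so that $x\ge10\sqrt L\,t/\bar t$.

Split the indices below $i$ into the *heavy* set $H=\{j:\sigma_j>\bar t/\sqrt L\}$ and the remaining *light* indices. Every index outside $H$ has $q_t(s_j)\le e^{-L/2}$. With $E=\{N_{<i}<m\}$, it follows that
$$\Pr\nolimits_X(E)\le\Pr\nolimits_X(N_H<m)\le2Q(t).$$

Put $\gamma=\Gamma/\big(\bar t^{\,2}Q(3\bar t/2)\big)$. Lemma 4 and the definition of $t_0$ give
$$\begin{aligned}&\gamma\le e^{-100L}\ \text{ and }\ t^2Q(t)\gamma\le e^{-200L}\Gamma&&\text{if }t_0<t\le\tau_-,\\ &\gamma\le2\Gamma/\bar t^{\,2}&&\text{if }t>\tau_-.\end{aligned} \tag{13}$$
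In both cases, $\Gamma/\tau^2\le\gamma$ and $Q(t)\gamma\le2\Gamma/\bar t^{\,2}$.

**Step 1: light coordinates.** Let $B=\{1,\dots,i\}$. For light $l$, let $s_l'$ be the conditional variance of $Y_l$ given the other coordinates in $B$. We claim that
$$1-s_l'/s_l\le Cnx^2\,\Gamma/\Omega_i. \tag{14}$$

First note that $\Omega_j\ge c\,\Omega_i$ whenever $\sigma_i\le\sigma_j\le\tau$. Indeed, for $u\ge\sigma_j$ we have $p_u(s_j)q_u(s_j)\ge c\,q_u(s_i)$. For $u<\sigma_j$ we have $u^2Q(u)\le s_jQ(\sigma_j)\le C\Omega_j$.

If $\Sigma_B\succeq(s_i/2)I$, then Lemma 3(c) and (9) give
$$s_l/s_l'-1\le2D_l^B\,s_l/s_i\le Cx^2\,\Gamma/\Omega_i .$$
Otherwise some $j\in B$ has $\nu_j^B([0,s_i/2])\ge1/n$. Then $\Gamma\ge c\,\Omega_i/n$: use (9) if $\sigma_j\le\tau$, and use Lemma 3(d) with (4) if $\sigma_j>\tau$. In that case (14) is trivial.

The function $y^3\varphi(y)$ decreases for $y\ge\sqrt3$. Integrating (F1) from $s_l'$ to $s_l$ therefore gives
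$$q_t(s_l)-q_t(s_l')\le e^{-L/3}(1-s_l'/s_l)\le Cne^{-L/3}x^2\,\Gamma/\Omega_i. \tag{15}$$

**Step 2: heavy coordinates.** In this step assume $\gamma\le e^{-4L}$. Split $H$ into $H_1=\{j\in H:\sigma_j\le\tau\}$ and $H_2=H\setminus H_1$. By (9), (10) and (4),
$$D_j^H\le Ce^{1.2L}\gamma\min(1,\bar t^{\,2}/s_j)\quad(j\in H_1),\qquad \sum_{j\in H_2}J_j^H(\tau_+)\le C\Gamma/\tau^2 .$$

Put $\lambda_*=\bar t^{\,2}/(2L)$. Lemma 3(c) and (d) give $\sum_j\nu_j^H([0,\lambda_*])<1$, so $\Sigma_H\succ\lambda_*I$. Apply the same two parts with $\eta=\lambda_*$. For all $t'\le2t$,
$$\sum_{j\in H_1}\log(s_j/d_j^H)\le e^{2L}\gamma,\qquad \sum_{j\in H_2}\big[q_{t'}(s_j)-q_{t'}(d_j^H)\big]\le\xi, \tag{16}$$
where $\xi=C\big(t/\tau+\log(\tau^2/\lambda_*)\big)\Gamma/\tau^2$. Note that
$$t^2\xi\le CL\,(t/\bar t)^3\,(\bar t/\tau)\,\Gamma. \tag{17}$$

Define $\rho$ by $\operatorname{Var}(Y_i\mid Y_H)=(1-\rho^2)s_i$. By interlacing, all eigenvalues of $\Sigma_{H\cup\{i\}}$ except the smallest exceed $\lambda_*$. The smallest is at most $(1-\rho^2)s_i$. Hence
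$$\int_{\lambda>\lambda_*}\lambda\,d\nu_i^{H\cup\{i\}}\ge\rho^2s_i .$$
Since $s_i\le\lambda_*/50$, the kernel in (7) satisfies $k(u)\ge\rho^2s_i/2$ on $[\lambda_*/4,\lambda_*/2]$. Thus $J_i^{H\cup\{i\}}(3\bar t/2)\ge ce^{-9L}\rho^2s_i/\bar t^{\,2}$. By (3),
$$\rho^2\le Ce^{9L}x^2\gamma. \tag{18}$$

**Step 3: the case $\gamma\le e^{-4L}$ and $\rho^2\le1/(2n)$.** Condition on $Y_i$. Working from the last light coordinate to the first, use (F3) to replace each by an independent $N(0,s_l')$ variable. This can only increase the probability of $E$.

The conditional covariance of $Y_H$ dominates $(1-\rho^2)\Sigma_H$. Treat the excess as an independent random mean and apply Lemma 1. We obtain $\Pr_Y(E\mid Y_i)\le\Pr'(E)$. Under $\Pr'$, the coordinates are independent, with variances $(1-\rho^2)d_j^H$ on $H$ and $s_l'$ on the light indices.

Pass from $\Pr_X$ to $\Pr'$ in two stages. In the first, multiply all heavy variances by $1-\rho^2$, and complete the changes on $H_1$ and on the light indices. By (F2) and (16), this multiplies the probability of $E$ by at most
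$$\exp\Big(n\rho^2+e^{2L}\gamma+2\sum_{l\text{ light}}\big[q_t(s_l)-q_t(s_l')\big]\Big).$$
The exponent is at most $1$. In the second stage, complete the changes on $H_2$. By (16) with $t'=t/\sqrt{1-\rho^2}$, this adds at most $\xi$.

Combining these estimates with (13), (15), (17) and (18) gives
$$t^2\Delta_i(t)\le C\,q_t(s_i)\Big[e^{10L}x^4+n^2e^{-L/3}\,\frac{x^2t^2Q(t)}{\Omega_i}\Big]\Gamma. \tag{19}$$

**Step 4: the remaining cases.** Suppose the case of Step 3 fails and $t>\tau_-$. Then either $\gamma>e^{-4L}$, or (18) holds with $\rho^2>1/(2n)$. Either way, $1\le Ce^{10L}x^2\gamma$. Since $\Delta_i\le q_t(s_i)$, inequality (19) follows from (13).

Suppose instead that it fails and $t\le\tau_-$. By (13), Step 2 applies, so $\rho^2>1/(2n)$. Write $Y=\varrho\,\Sigma^{1/2}\Theta$, where $\varrho\sim\chi_n$ and $\Theta$ is an independent uniform unit vector. If $i$ is large, then $\varrho>x$. For fixed $\Theta$, the indicator of $\{N_H<m\}$ is nonincreasing in $\varrho$. Chebyshev's association inequality gives
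$$\Delta_i(t)\le\Pr(\chi_n>x)\,\Pr\nolimits_Y(N_H<m).$$

Apply Lemma 1 to $Y_H$, and lower the variances from $s_j$ to $d_j^H$, first on $H_1$ and then on $H_2$. After the changes on $H_1$, the probability of $\{N_H<m\}$ is at most $3Q(t)$. Each change on $H_2$ adds the decrease in $q_t$, multiplied by the current probability of $\{N_{H\setminus\{j\}}<m\}$. By Lemma 4(b), (13), (16) and (17), the latter probability is at most $2e^{-300L}+e^{2L}\gamma+\xi\le e^{-L}$. Hence
$$\Pr\nolimits_Y(N_H<m)\le3Q(t)+e^{-L}\xi .$$
Multiply the first term by $2n\rho^2>1$, and use (13), (17) and (18). This gives
$$t^2\Delta_i(t)\le e^{-L}\big[x^2\Pr(\chi_n>x)+CL\,t/\tau\big]\Gamma. \tag{20}$$

**Step 5: integration.** We integrate (19) and (20) against $dt/t=dx/x$, over levels at which $i$ is rare.

Since $\int_0^\infty x\Pr(\chi_n>x)\,dx=n/2$, the bound (20) contributes at most $C(n+L)e^{-L}\Gamma$ on $t\le\tau_-$.

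Since $q_t(s_i)\le e^{-x^2/2}$ and $x\ge10\sqrt L$, the first term of (19) contributes at most $e^{-30L}\Gamma$.

For the second term of (19), we show that
$$\int x^2\,t^2Q(t)\,q_t(s_i)\,\frac{dt}t\le Cn\,\Omega_i. \tag{21}$$
Put $t_1=\min(u_*,\,2\sqrt n\,\sigma_i)$. For $\sigma_i\le t\le t_1$, we have $t^2Q(t)q_t(s_i)\le C\Omega_i$. These levels therefore contribute at most $Cn\Omega_i$.

For $t>t_1$, we have
$$t^5Q(t)\,q_t(s_i)\le2\,t_1^5\,Q(t_1)\,q_{t_1}(s_i).$$
To see this, use $-t\,\partial_t\log q_t(s_i)\ge x^2$ from (F1). If $t_1=u_*$, then $x^2\ge5$ and $Q(t)\le2Q(t_1)$. Otherwise $x^2\ge n+5$, and (F2) gives $Q(t)\le(t/t_1)^nQ(t_1)$. So for $t>t_1$, the quantity $x^2t^2Q(t)q_t(s_i)$ is at most $Cn\Omega_i\,t_1/t$. This proves (21).

Altogether, since $L=100\log n$,
$$\int_{t_0}^\infty2t\,\Delta_i(t)\,dt\le C\big[(n+L)e^{-L}+e^{-30L}+n^3e^{-L/3}\big]\Gamma\le\Gamma/n^2.\qquad∎$$
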